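\documentclass[12pt,letterpaper]{article}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}_t}
\newcommand{\Th}{\widehat\Theta}
\newcommand{\Tt}{\widetilde\Theta}
\newcommand{\Xt}{\widetilde\Xi}

\begin{document}
\title{A Short Proof of Tracking and Parameter Learning for Integrated Adaptive Control and Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the controller of Annaswamy, Guha, Cui, Tang, Fisher, and Gaudio, in which Adaptive Control (AC) with a high-order tuner makes an uncertain plant follow a trajectory generated by Reinforcement Learning (RL). We give short, direct proofs of its two central guarantees. Boundedness and asymptotic tracking follow from a difference-of-squares identity for the Lyapunov derivative, which leaves no cross term to estimate. Parameter learning under persistent excitation follows by bounding the peak error on one excitation window from above and from below. Only calculus and linear algebra are used, and the regressor is never differentiated. The same argument relaxes the gain condition, yields exponential convergence, and covers parameter learning with multiple inputs.
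\end{abstract}

\section{Introduction}
This paper is concerned with the analysis of the AC-RL controller of \cite{ACRL}. In that design, a policy trained offline drives a reference system, and an adaptive inner loop steers the true plant toward the reference state. The parameters are adjusted by a high-order tuner (HT), which passes a gradient-type estimate through a filter before using it. Two theorems support the design. The first main result \cite[Theorem 4]{ACRL} states that all solutions are bounded and that the tracking error tends to zero. The second \cite[Theorem 5]{ACRL} states that, for a scalar input, persistent excitation makes the complete error system uniformly asymptotically stable. We prove both in full.

HTs originate with Morse \cite{Morse}, and their parameter convergence was studied in \cite{Ortega} with additional processing of the regressor. The Lyapunov function used here and in \cite{ACRL} comes from \cite{Gaudio19,Gaudio21}, which build on \cite{Evesque}. In \cite{Gaudio19,ACRL} its derivative is handled by estimating a cross term and completing a square. That derivative is only semidefinite, so learning requires more work. The proof in \cite{ACRL}, in the tradition of Morgan and Narendra \cite{MN}, uses three lemmas proved by contradiction and then a case analysis.

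The closest earlier simplification that we know is due to Le and Teel \cite{LeTeel}, who construct an auxiliary function and invoke a Matrosov theorem. They treat the algebraic regression model, where the Lyapunov derivative directly controls the product of parameter error and regressor. That term is absent for the dynamic error model of \cite{ACRL}. A discrete-time learning result appears in \cite{Cui}. For gradient laws, the standard alternative to \cite{MN} is through uniform complete observability \cite{Anderson}. Its textbook form \cite{SB} needs an output-injection lemma, a lemma on filtered excitation, and a bound on the derivative of the regressor.

The present paper offers the following:
\begin{itemize}
\item A proof of boundedness and tracking in which the filter equation turns the Lyapunov derivative into an exact difference of squares.
\item A proof of exponential parameter learning from two inequalities for one number. It needs no auxiliary Lyapunov function and no external stability theorem. It also applies to multiple inputs, a case left to future work in \cite{ACRL}.
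\end{itemize}

Section \ref{s:prob} states the problem and Section \ref{s:tools} collects the definitions. Section \ref{s:main} presents the results and compares the arguments. All proofs are in the Appendix.

\section{Problem Statement}\label{s:prob}
Under the matching and linear parameterization hypotheses \cite[Assumptions 1 and 3]{ACRL}, the plant and reference system are
\begin{align}
\dot x&=Ax+B\left[\Lambda u+\Theta_n'\Phi_n(x)\right],\label{plant}\\
\dot x_r&=Ax_r+B\left[u_r+g(x_r)\right],\qquad u_r=\pi(x_r).\label{ref}
\end{align}
Here $x,x_r\in\R^n$, $u,u_r\in\R^m$, $\Phi_n(x)\in\R^l$, $g=\Theta_{n,r}\Phi_n$, and $(A,B)$ is controllable. The constant matrices $\Lambda$ and $\Theta_n'$ are unknown, and $\pi$ is the RL policy. Of \cite[Assumptions 2 and 4]{ACRL} we need only the following.

\begin{assumption}\label{a:ref}
The reference trajectory $x_r$ is defined and bounded on $[t_0,\infty)$.
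\end{assumption}
\begin{assumption}\label{a:lam}
$\Lambda=\Lambda^T>0$.
\end{assumption}

We also make explicit the regularity used tacitly in \cite{ACRL}. The maps $\pi$ and $\Phi_n$ are Borel measurable and bounded on bounded sets. The closed loop has a local solution from every initial time and state, as is the case when $\Phi_n$ is continuous. Solutions are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

The control goal is to keep all signals bounded and drive $e=x-x_r$ to zero. The learning goal is to recover the unknown parameters.

\section{Underlying Tools}\label{s:tools}
\subsection{The Error Model}
Choose $\Theta_{l,r}$ so that $A_H=A+B\Theta_{l,r}$ is Hurwitz, and let $P=P^T>0$ solve $A_H^TP+PA_H=-Q_H$ with $Q_H>0$. Define
\[
\Theta=\Lambda^{-1}[\,I,\ -\Theta_n'\,],\qquad
\Phi=\begin{bmatrix}u_r+g(x_r)+\Theta_{l,r}e\\ \Phi_n(x)\end{bmatrix}.
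\]
The difference of \eqref{plant} and \eqref{ref} is then $\dot e=A_He+B\Lambda(u-\Theta\Phi)$.

\subsection{The High-order Tuner}
For positive gains $\gamma,\beta,\mu$, the controller of \cite{ACRL} is
\begin{equation}\label{controller}
u=\Th\Phi,\qquad \dot\Xi=-\gamma B^TPe\Phi^T,\qquad
\dot{\Th}=-\beta\N(\Th-\Xi),
\end{equation}
where $\N=1+\mu\|\Phi\|^2$. Our requirement on the gains is
\begin{equation}\label{gain}
Q_0:=Q_H-\frac{2\gamma}{\beta\mu}\,PB\Lambda B^TP>0.
\end{equation}

\begin{remark}\label{r:gain}
Theorem 4 of \cite{ACRL} assumes $Q_H\ge2I$ and $\mu\ge(2\gamma/\beta)\|PB\|_F^2\|\Lambda\|_2$. The matrix subtracted in \eqref{gain} is then at most $I$, so $Q_0\ge I$. Theorem 5 of \cite{ACRL} assumes $m=1$, $0<\Lambda\le1$, $Q_H\ge2I$, and $\mu\ge(2\gamma/\beta)\|PB\|^2$, which is a special case. Thus \eqref{gain} holds in both settings.
\end{remark}

\subsection{Persistent Excitation}
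\begin{definition}[\cite{MN,ACRL}]\label{d:pe}
A bounded measurable $\Phi$ is persistently exciting (PE) with constants $T,\epsilon>0$ if, for every $t\ge t_0$ and every vector $v$, there is an interval $[a,b]\subset[t,t+T]$ such that
\[
\left|v^T\int_a^b\Phi(\tau)\,d\tau\right|\ge\epsilon\|v\|.
\]
\end{definition}
This is \cite[Definition 2]{ACRL} with $\epsilon=T\epsilon_0$, except that we do not prescribe the length of $[a,b]$.

\section{Real-time Control and Learning with the AC-RL Controller}\label{s:main}
\subsection{Boundedness and tracking}
Let $\Tt=\Th-\Theta$ and $\Xt=\Xi-\Theta$, and let $D=\Th-\Xi=\Tt-\Xt$ be the lag of the filter. The errors $z=(e,\Xt,\Tt)$ satisfy
\begin{equation}\label{errors}
\dot e=A_He+B\Lambda\Tt\Phi,\qquad
\dot{\Xt}=-\gamma B^TPe\Phi^T,\qquad
\dot{\Tt}=-\beta\N D.
\end{equation}
On parameter matrices we use the inner product $\langle X,Y\rangle=\gamma^{-1}\mathrm{Tr}(X^T\Lambda Y)$ and its norm $|X|$. Vectors carry the Euclidean norm, and the squared norm of a tuple is the sum of the squared norms of its entries. The Lyapunov function of \cite{Gaudio19,ACRL} becomes
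\[
V=e^TPe+|\Xt|^2+|D|^2,
\]
a positive definite quadratic form in $z$.

\begin{lemma}\label{l:energy}
Under Assumption \ref{a:lam}, for any regressor, the solutions of \eqref{errors} satisfy
\begin{equation}\label{energy}
\dot V=-e^TQ_He+\frac{2}{\beta\N}\left(|\dot\Xi|^2-|\dot D|^2\right)
\le-e^TQ_0e-\frac{2}{\beta\N}|\dot D|^2.
\end{equation}
\end{lemma}

By Remark \ref{r:gain}, the following consequence contains \cite[Theorem 4]{ACRL}.

\begin{theorem}\label{t:track}
Let Assumptions \ref{a:ref} and \ref{a:lam} and condition \eqref{gain} hold. For any $x(t_0)$, $\Th(t_0)$, and $\Xi(t_0)$, every maximal solution of \eqref{plant}--\eqref{controller} is defined and bounded on $[t_0,\infty)$, the signals $\Phi$ and $u$ are bounded, and $\lim_{t\to\infty}e(t)=0$.
\end{theorem}

The identity in \eqref{energy} also explains the normalization. Its only positive term is proportional to $\|\Phi\|^2/\N$, and this ratio stays below $1/\mu$ however large the regressor becomes.

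\subsection{Learning with persistent excitation}
As in \cite[Theorem 5]{ACRL}, we now view \eqref{errors} as a system driven by the signal $\Phi(t)$, whose boundedness is supplied by Theorem \ref{t:track}.

\begin{theorem}\label{t:learn}
Let Assumption \ref{a:lam} and condition \eqref{gain} hold, and let $B$ have full column rank. Suppose that $\|\Phi(t)\|\le M$ and that $\Phi$ is PE with constants $T,\epsilon$. Then every solution of \eqref{errors} satisfies
\begin{equation}\label{exp}
\|z(t)\|\le K\exp\big(-\lambda(t-s)\big)\|z(s)\|,\qquad t\ge s\ge t_0.
\end{equation}
The constants $K,\lambda>0$ depend only on $M,T,\epsilon$, the dimensions, and $A_H,B,\Lambda,P,\gamma,\beta,\mu$. In particular, the origin of \eqref{errors} is uniformly asymptotically stable, and both $\Th$ and $\Xi$ converge to $\Theta$.
\end{theorem}

For $m=1$ the rank condition says that $B\neq0$, which follows from controllability. Theorem \ref{t:learn} therefore contains \cite[Theorem 5]{ACRL}. For $m>1$ the condition is necessary: if $B\Lambda X=0$ for some $X\ne0$, then $z=(0,X,X)$ is a nonzero equilibrium.

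The proof considers the maximum $h$ of $\|(e,D)\|$ on $[t,t+T]$ and shows that, up to constant factors,
\begin{equation}\label{sandwich}
V(t)^{3/2}\ \lesssim\ h^3\ \lesssim\ V(t)^{1/2}\,\big[V(t)-V(t+T)\big].
\end{equation}
The left inequality holds because excitation makes a parameter error visible in $(e,D)$. The right inequality holds because a peak of $(e,D)$ cannot occur without dissipation. Hence $V$ loses a fixed fraction of its value on every window.

\begin{remark}
In closed loop $\Phi$ depends on the state, and Theorem \ref{t:learn} applies to each trajectory with its own regressor. Since $V$ is nonincreasing, one value of $M$ serves for all initial errors in a given ball and all initial times. The estimate \eqref{exp} is thus uniform on any such ball on which PE holds with common constants. We do not assert a single rate for all initial conditions of the nonlinear closed loop; see \cite{Jenkins} for this distinction.
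\end{remark}

\subsection{A comparison with earlier proofs}
\begin{enumerate}
\item The proof of tracking in \cite{ACRL} is already fairly short, and we keep its Lyapunov function. Lemma \ref{l:energy} removes the factorization of $\Lambda$, the mixed matrix-norm estimates of the cross term, and the completion of the square. The only estimates left in it are $\|\Phi\|^2/\N\le1/\mu$ and the positivity of $\Lambda$.

\item The larger saving is in learning. The chain \eqref{sandwich} replaces Lemmas 1--3 of \cite{ACRL} and the subsequent two-case argument with its four constraints on auxiliary constants. Uniformity needs no separate argument, because all three members of \eqref{sandwich} scale cubically with the solution. This also makes the Matrosov theorem used in \cite{LeTeel} and the observability lemmas used in \cite{Anderson,SB} unnecessary.

\item Several ingredients are classical. Integrating the error equation with the parameter error frozen goes back to \cite{MN} and is used in \cite[Lemma 2]{ACRL}. Differentiating the cube of a square-integrable signal is a known substitute for Barbalat's lemma; see \cite{Tao} and \cite[Lemma 6]{FW}. Deducing exponential decay from a fractional loss per window is standard \cite{Anderson,SB}. Our contribution is to write the HT dissipation as \eqref{energy} and to combine these ingredients into \eqref{sandwich}.
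\end{enumerate}

\section{Summary and Conclusions}
This paper derived the tracking and learning theorems for the AC-RL controller from one identity and two estimates on a window. Both theorems were obtained under a weaker gain condition than in \cite{ACRL}, and learning was shown to be exponential for any number of independent inputs. The further results of \cite{ACRL} on cost, approximation errors, saturation, and contraction metrics were not considered.

\section{Appendix}
\subsection{Proof of Lemma \ref{l:energy}}
The law for $\Xi$ gives $e^TPB\Lambda\Tt\Phi=-\langle\Tt,\dot\Xi\rangle$. Since $\Tt=\Xt+D$,
\begin{align*}
\dot V&=-e^TQ_He-2\langle\Xt+D,\dot\Xi\rangle+2\langle\Xt,\dot\Xi\rangle+2\langle D,\dot D\rangle\\
&=-e^TQ_He+2\langle D,\dot D-\dot\Xi\rangle.
\end{align*}
The filter equation says that $D=-(\dot D+\dot\Xi)/(\beta\N)$. Substituting this gives the identity in \eqref{energy}. The inequality follows from
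\[
|\dot\Xi|^2=\gamma\|\Phi\|^2\,e^TPB\Lambda B^TPe
\qquad\text{and}\qquad \|\Phi\|^2/\N\le1/\mu.
\]
This proves the lemma.\qed

\subsection{Proof of Theorem \ref{t:track}}
By \eqref{gain} and \eqref{energy}, $V$ is nonincreasing, so $e$, $\Xi$, and $\Th$ are bounded on the interval of existence. Since $x_r$ is bounded, so are $x$, $\Phi$, $u$, and, by \eqref{errors}, $\dot z$. The solution therefore has a limit at any finite endpoint and continues past it, so it exists on $[t_0,\infty)$.

Integrating \eqref{energy} shows that $\|e\|^2$ is integrable on $[t_0,\infty)$. The derivative of $\|e\|^3$ has absolute value at most $3\|e\|^2\|\dot e\|$, so it is integrable too. Hence $\|e(t)\|$ has a limit, and this limit is zero because $\|e\|^2$ is integrable.\qed

\subsection{Proof of Theorem \ref{t:learn}}
Write $p\lesssim q$ if $p\le Cq$ for a constant $C$ depending only on the data listed in the theorem. Let $w=(e,D)$. Since $\|\Phi\|\le M$ and $1\le\N\le1+\mu M^2$, the equations \eqref{errors} are linear with bounded coefficients, and they give
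\[
\|w\|+\|\dot w\|\lesssim\sqrt V,\qquad
|\dot\Xi|\lesssim\|e\|,\qquad
|\dot{\Tt}|\lesssim|D|.
\]
The filter equation also gives $\beta|D|\le|\dot D|+|\dot\Xi|$. By \eqref{gain} and \eqref{energy}, therefore,
\[
\|w\|^2\lesssim\|e\|^2+|\dot D|^2\lesssim-\dot V.
\]
Fix $t\ge t_0$, and put $J=[t,t+T]$ and $h=\max_J\|w\|$.

\medskip\noindent\emph{Upper bound on $h$.}
The maximum of $\|w\|^3$ on $J$ is at most its mean plus its total variation. Since $V\le V(t)$ on $J$,
\begin{equation}\label{upper}
h^3\le\int_J\|w\|^2\left(\frac{\|w\|}{T}+3\|\dot w\|\right)d\tau
\lesssim\sqrt{V(t)}\,\big[V(t)-V(t+T)\big].
\end{equation}

\medskip\noindent\emph{Lower bound on $h$.}
Integrating the equation for $e$ over any $[a,b]\subset J$ gives
\[
B\Lambda\Tt(t)\int_a^b\Phi\,d\tau
=e(b)-e(a)-\int_a^b\Big(A_He(\tau)+B\Lambda\big[\Tt(\tau)-\Tt(t)\big]\Phi(\tau)\Big)d\tau.
\]
On $J$ we have $\|e\|\le h$ and $|\dot{\Tt}|\lesssim h$, so the right-hand side has norm $\lesssim h$, uniformly in $[a,b]$. For each row $v^T$ of $B\Lambda\Tt(t)$, the interval provided by Definition \ref{d:pe} then yields $\epsilon\|v\|\lesssim h$. As $B\Lambda$ has a left inverse, $|\Tt(t)|\lesssim h$. Together with $\|w(t)\|\le h$ and $\Xt=\Tt-D$, this gives
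\begin{equation}\label{lower}
\sqrt{V(t)}\lesssim h.
\end{equation}

\medskip\noindent\emph{Conclusion.}
By \eqref{upper} and \eqref{lower}, there is a constant $c>0$, depending only on the listed data, such that $cV(t)\le V(t)-V(t+T)$. (If $V(t)=0$, both sides vanish.) Thus
\[
V(t+T)\le(1-c)V(t)\le\exp(-c)V(t)\qquad\text{for all }t\ge t_0.
\]
Iterating, and using that $V$ is nonincreasing, we obtain $V(t)\le\exp\big(c-c(t-s)/T\big)V(s)$ for $t\ge s\ge t_0$. Since $V$ is a positive definite quadratic form in $z$, this is \eqref{exp} with $\lambda=c/(2T)$.\qed

\end{document}
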